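# An eigenvalue criterion for finite convergence of the infeasible active set method

Claude

*Autonomous unpublished manuscript*

**Key words:** Primal-dual active set method, convex quadratic programming, cycling.

**AMS Subject Classification:** 90C20, 90C33, 65K05.

**Abstract**

The active set method of Kunisch and Rendl minimizes a strictly convex quadratic function of $n$ variables under one-sided bounds. Let $Q$ be the Hessian after any positive diagonal scaling. We show that the method terminates, for all data and starting sets, if the product of the two largest singular values of $Q^{1/2}-Q^{-1/2}$ is less than $2/3$. Both convergence conditions of Kunisch and Rendl imply this one. It admits arbitrarily large condition numbers when all eigenvalues but one are sufficiently clustered. Up to the constant, no better condition on the eigenvalues exists: if $n\ge3$ and the product exceeds $4$ for every positive multiple of $Q$, the method cycles on some problem with the same eigenvalues. For problems on the standard simplex we prove termination when $\|Q-I\|\le n^{-1/6}/4$, and show that the exponent is sharp.

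## 1 Introduction

Let $Q$ be a symmetric positive definite matrix of order $n\ge2$, and let $b,d\in\mathbb R^n$. We study the problem

$$(P)\qquad \min\ J(x):=\tfrac12x^TQx+d^Tx\quad\text{subject to } x\le b .$$

The infeasible active set method fixes some variables at their bounds, minimizes over the others, and then exchanges all indices that violate a sign condition. Kunisch and Rendl [11, Theorem 3.4] proved that an augmented Lagrangian decreases along the iterates, so that the method terminates, under either of the conditions

$$\text{(C1)}\quad \operatorname{cond}(Q)<(\mu/\nu)^2-1,\qquad\qquad \text{(C2)}\quad \operatorname{cond}(Q)<(q/r)^2-1 .$$

Here $\mu$ is the smallest eigenvalue of $Q$, and $\nu$ is the largest norm of an off-diagonal block $Q_{A,\bar A}$. With $D$ the diagonal part of $Q$, the number $q$ is the smallest diagonal entry of $D$, and $r=\|Q-D\|$.

Hintermüller, Ito and Kunisch [7] identified the method as a semismooth Newton iteration, and proved global convergence for M-matrices and their small perturbations. Conditions of diagonal dominance type appear in [9, 14]. Some hypothesis is needed, since the iteration can cycle for P-matrices [2], and even for symmetric positive definite matrices of order three [5]. The variants in [5, 8, 10] avoid cycling by changing the algorithm.

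Closest to the present work are the conditions in the spectral norm. Barrios, Bello Cruz, Ferreira and Németh [1] assume $\|Q-I\|<1/2$. Griewank, Bernt, Radons and Streubel [6] treat the equation $w-S|w|=c$ with $\|S\|<1/3$, which covers (P) with $S=(Q+I)^{-1}(Q-I)$. After scaling, these conditions read $\operatorname{cond}(Q)<3$ and $\operatorname{cond}(Q)<4$. Like (C1) and (C2), they require a well-conditioned rescaling of $Q$.

Our contribution is a criterion that does not need this. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$, put $\varphi(t):=\sqrt t+1/\sqrt t$, and define

$$\Phi(Q):=\varphi\Big(\frac{\lambda_1}{\lambda_n}\Big)-\varphi\Big(\max\Big\{\frac{\lambda_1}{\lambda_2},\frac{\lambda_{n-1}}{\lambda_n}\Big\}\Big). \tag{1}$$

Up to an absolute constant, this number decides which spectra guarantee convergence of the unmodified method.

- If $\Phi<2/3$ for $Q$ or for a positive diagonal rescaling of $Q$, the method terminates for all $b$, $d$ and all starting sets (Theorem 3.5 and Corollary 3.6). This covers (C1), (C2) and the two spectral norm conditions above. It also covers every $Q$ with $\operatorname{cond}(Q)\,(\lambda_2/\lambda_n-1)^2<16/9$.
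- If $n\ge3$ and $\Phi(Q)>4$, the method cycles on some problem whose Hessian has exactly the eigenvalues of $Q$ (Theorem 4.2).

Kunisch and Rendl also apply their method to problems with one equality constraint [11, Sections 3.3 and 4.5], without a convergence theorem. For diagonal $Q$ this setting is well understood [4, 13]. We prove a convergence theorem for nondiagonal $Q$ close to the identity and a constraint with positive coefficients (Theorem 3.8). On the standard simplex the admissible size of $\|Q-I\|$ has exact order $n^{-1/6}$ (Theorem 4.3). In particular, (C1) and (C2) are no longer sufficient there.

Section 2 recalls the algorithm. Section 3 contains the convergence proofs, and Section 4 the examples that show their sharpness.

**Notation:** We write $N:=\{1,\dots,n\}$. For $A,B\subseteq N$, the complement of $A$ is $\bar A$, and $A\triangle B$ is the symmetric difference. Subscripts select subvectors and submatrices. The identity matrix is $I$, its columns are $e_i$, and $e:=\sum_ie_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|z\|_Q^2:=z^TQz$, and $t_+:=\max(t,0)$.

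## 2 The Algorithm

For each $A\subseteq N$ the system

$$KKT(A)\qquad Qx+d+s=0,\quad x_A=b_A,\quad s_{\bar A}=0$$

has a unique solution $(x,s)$. It is optimal for (P) exactly when $x\le b$ and $s\ge0$. We combine the primal and dual variables in

$$w:=x-b+s=(I-Q)x-b-d. \tag{2}$$

Then $w=s$ on $A$ and $w=x-b$ on $\bar A$. Hence the update $\{i:x_i>b_i\text{ or }s_i>0\}$ of [11] takes the form in Table 1.

> **Input:** $Q,b,d$ and a set $A^0\subseteq N$.
>
> **For** $k=0,1,\dots$: solve $KKT(A^k)$ to get $x^k,s^k,w^k$. Stop if $(x^k,s^k)$ is optimal. Otherwise put $A^{k+1}:=\{i:w^k_i>0\}$.

*Table 1: The infeasible active set method*

In the analysis we omit the stopping test and let the iteration run forever. The next lemma justifies this.

**Lemma 2.1** *The pair $(x^k,s^k)$ is optimal if and only if $(x^{k+1},s^{k+1})=(x^k,s^k)$.*

**Proof.** If the pair is optimal, then $A^{k+1}=\{i:s^k_i>0\}\subseteq A^k$, and the pair also solves $KKT(A^{k+1})$. If the two pairs agree, then $s^k=w^k>0$ on $A^{k+1}$ and $x^k-b=w^k\le0$ on its complement. The remaining components of $s^k$ and $x^k-b$ vanish. ∎

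**Remark 2.2** For a positive diagonal matrix $C$, the data $(CQC,\,C^{-1}b,\,Cd)$ produce the iterates $(C^{-1}x^k,Cs^k)$ and the same sets $A^k$; compare [11, Remark 3.5]. We call $CQC$ a *rescaling* of $Q$.

## 3 Convergence Analysis

### 3.1 Index Partition

We compare two arbitrary iterates, which need not be consecutive. Let $(x,s)$ solve $KKT(A)$, let $(y,t)$ solve $KKT(B)$, and let $w,w'$ be the corresponding vectors (2). The sets $A$ and $B$ split $N$ into the four parts in Table 2.

| | $x-y$ | $t-s$ |
|---|---|---|
| $A\cap B$ | $0$ | |
| $A\setminus B$ | $-w'$ | $-w$ |
| $B\setminus A$ | $w$ | $w'$ |
| $\bar A\cap\bar B$ | | $0$ |

*Table 2: Differences of two iterates*

Since $Q(x-y)=t-s$, multiplying the two columns gives the following identity.

**Lemma 3.1** $\displaystyle\quad\|x-y\|_Q^2=\sum_{i\in A\triangle B}w_iw_i'.$ ∎

### 3.2 Merit Function and Finite Step Convergence

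Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Q^{1/2}-Q^{-1/2}$. They are the numbers $|\lambda_i^{1/2}-\lambda_i^{-1/2}|$ in decreasing order. Fix $\alpha,\beta$ with

$$\alpha\ge\beta>0,\qquad \alpha\ge\sigma_1,\qquad\beta\ge\sigma_2. \tag{3}$$

Let $v$ be an eigenvector of $Q$ whose eigenvalue gives $\sigma_1$. Split each $z\in\mathbb R^n$ as $z^\parallel+z^\perp$, with $z^\parallel$ parallel and $z^\perp$ orthogonal to $v$. Put

$$\hat z:=(I-Q)z,\qquad |z|_*^2:=\alpha\|z^\parallel\|_Q^2+\beta\|z^\perp\|_Q^2 .$$

The norm $|\cdot|_*$ comes from an inner product. Expansion in eigenvectors gives

$$\|\hat z\|^2\le\alpha^2\|z^\parallel\|_Q^2+\beta^2\|z^\perp\|_Q^2\le\alpha^2\|z\|_Q^2. \tag{4}$$

Our merit function is the diameter of the remaining trajectory,

$$L_k:=\max\{|x^j-x^l|_*:\ j,l\ge k\}.$$

The maximum exists because there are only finitely many different iterates. Two geometric lemmas prepare the proof that $L_k$ decreases.

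**Lemma 3.2** *If $p$ and $h$ are orthogonal with respect to $|\cdot|_*$, then*

$$\|\hat p\|^2\,|h|_*^2\le\alpha\beta\,|p|_*^2\,\|h\|_Q^2 .$$

**Proof.** We may assume $|p|_*=|h|_*=1$. The numbers $\xi:=\alpha\|p^\parallel\|_Q^2$ and $\eta:=\alpha\|h^\parallel\|_Q^2$ are the squared $*$-inner products of $v/|v|_*$ with $p$ and $h$. Bessel's inequality gives $\xi+\eta\le1$. By (4) and $\alpha\ge\beta$,

$$\|\hat p\|^2\le\alpha\xi+\beta(1-\xi)\le\alpha(1-\eta)+\beta\eta=\alpha\beta\Big(\frac\eta\alpha+\frac{1-\eta}\beta\Big)=\alpha\beta\|h\|_Q^2 .\qquad∎$$

**Lemma 3.3** *Let $h\ne0$ and $R\ge1$. Suppose that $|y+h|_*$ and $|y-h|_*$ are both at most $(1+R)|h|_*$. Then*

$$\sum_{i\in N}(\hat y_i^2-\hat h_i^2)_+\le\big((R^2-1)\alpha^2+3R^2\alpha\beta\big)\|h\|_Q^2 .$$

**Proof.** Write $y=\theta h+p$, with $p$ orthogonal to $h$ with respect to $|\cdot|_*$. The assumption says

$$(1+|\theta|)^2|h|_*^2+|p|_*^2\le(1+R)^2|h|_*^2 .$$

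Thus $|\theta|\le R$. Since $R\ge1$, we also get

$$|p|_*^2\le(R-|\theta|)(2+R+|\theta|)\,|h|_*^2\le3(R^2-\theta^2)|h|_*^2 .$$

If $|\theta|=R$, then $p=0$ and the claim follows from (4). Otherwise the Cauchy–Schwarz inequality gives

$$\hat y_i^2=(\theta\hat h_i+\hat p_i)^2\le R^2\Big(\hat h_i^2+\frac{\hat p_i^2}{R^2-\theta^2}\Big).$$

The sum in question is therefore at most

$$(R^2-1)\|\hat h\|^2+\frac{R^2\|\hat p\|^2}{R^2-\theta^2}.$$

We bound the first term by (4). For the second, Lemma 3.2 yields $\|\hat p\|^2\le3\alpha\beta(R^2-\theta^2)\|h\|_Q^2$. ∎

**Proposition 3.4** *If (3) holds and $\alpha\beta<2/3$, then for all $k\ge0$*

$$L_{k+1}\le\vartheta L_k,\qquad\text{where}\quad \vartheta:=\frac2{1+R_0}<1,\quad R_0:=\Big(\frac{\alpha^2+2}{\alpha^2+3\alpha\beta}\Big)^{1/2}.$$

**Proof.** Assume $L_{k+1}>0$, and choose $j,l\ge k+1$ with $|x^j-x^l|_*=L_{k+1}$. Put

$$\bar x:=\tfrac12(x^j+x^l),\quad h:=\tfrac12(x^j-x^l),\quad y:=x^{j-1}-\bar x,\quad z:=x^{l-1}-\bar x .$$

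Define $R\ge1$ by $L_k=(1+R)|h|_*$. Each of $y\pm h$ and $z\pm h$ is a difference of two iterates with indices at least $k$. Hence Lemma 3.3 applies to both $y$ and $z$.

With $\bar w:=\frac12(w^j+w^l)$, equation (2) gives

$$w^j=\bar w+\hat h,\quad w^l=\bar w-\hat h,\quad w^{j-1}=\bar w+\hat y,\quad w^{l-1}=\bar w+\hat z .$$

Let $i\in A^j\triangle A^l$. By the update rule, exactly one of $w_i^{j-1}$ and $w_i^{l-1}$ is positive. So $-\bar w_i$ lies between $\hat y_i$ and $\hat z_i$, and $\bar w_i^2\le\max(\hat y_i^2,\hat z_i^2)$. Lemmas 3.1 and 3.3 now give

$$\begin{aligned}4\|h\|_Q^2=\sum_{i\in A^j\triangle A^l}(\bar w_i^2-\hat h_i^2)&\le\sum_{i\in N}(\hat y_i^2-\hat h_i^2)_++\sum_{i\in N}(\hat z_i^2-\hat h_i^2)_+\\&\le2\big((R^2-1)\alpha^2+3R^2\alpha\beta\big)\|h\|_Q^2 .\end{aligned}$$

This means $R\ge R_0$. Since $L_{k+1}=2|h|_*=2L_k/(1+R)$, the claim follows. ∎

The proposition leads to

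$$\text{condition (C)}\qquad\sigma_1\sigma_2<\tfrac23 .$$

**Theorem 3.5** *Suppose that $Q$, or a rescaling of $Q$, satisfies (C). Then for all $b,d\in\mathbb R^n$ and every $A^0\subseteq N$ the algorithm stops with the solution of (P). It needs $O(nM\log M)$ iterations, where the implied constant is absolute and*

$$M:=\frac{4+\sigma_1^2}{2-3\sigma_1\sigma_2}$$

*is computed from the matrix that satisfies (C).*

**Proof.** By Remark 2.2 we may assume that $Q$ satisfies (C). Choose

$$\alpha:=\max\{\sigma_1,1/\sqrt3\},\qquad\beta:=\max\{\sigma_2,1/(3\alpha)\}.$$

Then (3) holds and $\alpha\beta=\max\{\sigma_1\sigma_2,1/3\}<2/3$. By Proposition 3.4, $L_k\to0$. As $L_k$ takes only finitely many values, it eventually vanishes. Lemma 2.1 gives termination.

To count the iterations, let $A^*,x^*,w^*$ belong to an optimal iterate, and put

$$\delta_k:=\|x^k-x^*\|_Q,\qquad g_k:=\|w^*_{A^k\triangle A^*}\|,\qquad G_k:=\max_{l\ge k}g_l .$$

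By (2) and (4), $\|w^k-w^*\|\le\alpha\delta_k$. Lemma 3.1 then gives $|\delta_k^2-g_k^2|\le\alpha\delta_kg_k$. So each of $\delta_k$ and $g_k$ is at most $1+\alpha$ times the other. Consequently

$$L_k\le2\sqrt\alpha\,(1+\alpha)G_k,\qquad g_l\le(1+\alpha)L_l/\sqrt\beta .$$

With $K:=2(1+\alpha)^2\sqrt{\alpha/\beta}$ we obtain $g_l\le K\vartheta^{\,l-k}G_k$ for $l\ge k$.

Let $m$ be the least positive integer with $K^2\vartheta^{2m}<1-\vartheta^2$, and define the decreasing sets

$$W_k:=\{i:\ w_i^*\ne0\text{ and } i\in A^l\triangle A^*\text{ for some }l\ge k\}.$$

If $W_k\neq\emptyset$, then $G_k>0$ and

$$\|w^*_{W_{k+m}}\|^2\le\sum_{l\ge k+m}g_l^2<G_k^2\le\|w^*_{W_k}\|^2 .$$

So $W_{k+m}$ is a proper subset of $W_k$. It follows that $W_{nm}=\emptyset$, hence $g_{nm}=0$ and $x^{nm}=x^*$.

It remains to bound $m$. From $\alpha/\beta\le3\alpha^2$ we get $\log K=O(\log M)$. From $3\alpha\beta\ge1$ we get $R_0^2\le2$, and therefore

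$$1-\vartheta=\frac{R_0^2-1}{(R_0+1)^2}\ge\frac{2-3\alpha\beta}{6(\alpha^2+2)}\ge\frac1{12M}.$$

Thus $m=O(M\log M)$. ∎

**Corollary 3.6** *Some positive multiple of $Q$ has $\sigma_1\sigma_2=\Phi(Q)$. The hypothesis of Theorem 3.5 holds in each of the following cases:*

1. *$\Phi(Q)<2/3$;*
2. *$\operatorname{cond}(Q)\,(\gamma-1)^2<16/9$, where $\gamma:=\min\{\lambda_2/\lambda_n,\ \lambda_1/\lambda_{n-1}\}$;*
3. *$\operatorname{cond}(Q)<(23+8\sqrt7)/9\approx4.907$;*
4. *$Q$ satisfies (C1) or (C2).*

**Proof.** Take $c:=\sqrt{\lambda_2\lambda_n}$ and $\ell_i:=\frac12\log(\lambda_i/c)$. Then $\ell_n=-\ell_2$, and $|\ell_i|\le\ell_2\le\ell_1$ for $i\ge2$. For the matrix $Q/c$ we get

$$\sigma_1\sigma_2=4\sinh\ell_1\sinh\ell_2=2\cosh(\ell_1-\ell_n)-2\cosh(\ell_1-\ell_2)=\varphi(\lambda_1/\lambda_n)-\varphi(\lambda_1/\lambda_2).$$

In the same way, $c:=\sqrt{\lambda_1\lambda_{n-1}}$ gives $\varphi(\lambda_1/\lambda_n)-\varphi(\lambda_{n-1}/\lambda_n)$. Since $\varphi$ increases on $[1,\infty)$, the smaller of the two values is $\Phi(Q)$. This proves the first assertion and case 1.

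With $\kappa:=\operatorname{cond}(Q)$ we have

$$\Phi(Q)=\varphi(\kappa)-\varphi(\kappa/\gamma)\le\sqrt\kappa\,(1-\gamma^{-1/2})\le\tfrac12\sqrt\kappa\,(\gamma-1),$$

which gives case 2. Case 3 follows from $\Phi(Q)\le\varphi(\kappa)-2$.

For case 4 it suffices to find a rescaling with condition number below $3$. Under (C2), either $r\ge q/2$ and so $\kappa<3$, or $\|D^{-1/2}QD^{-1/2}-I\|\le r/q<1/2$.

Under (C1), either $\nu\ge\mu/2$ and so $\kappa<3$, or $\nu<\mu/2$. In the latter case, note that $Q-D$ is the average of $Q-\Sigma Q\Sigma$ over all diagonal sign matrices $\Sigma$. Each of these matrices has norm at most $2\nu$, so $r\le2\nu<\mu$. The inequalities

$$Q\preceq D+rI\preceq Q+2rI\preceq(1+2r/\mu)Q$$

show that $C=(D+rI)^{-1/2}$ gives the required rescaling. ∎

**Remark 3.7**

1. Condition (C) includes matrices that no rescaling makes well conditioned. Let $n$ be even, and let an eigenvector $v$ for $\lambda_1$ have entries $\pm n^{-1/2}$. Reversing half of its signs gives a unit vector $\tilde v\perp v$. If $C\preceq Q\preceq\kappa C$ with $C$ diagonal, then
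$$\lambda_1\le\kappa\,v^TCv=\kappa\,\tilde v^TC\tilde v\le\kappa\lambda_2 .$$
For instance, let $\lambda_1=10^4$ and let all other eigenvalues lie in $[1,1.01]$. Case 2 applies, while every rescaling has condition number above $9900$.

2. Theorem 3.5 strengthens the termination statement of [11] by means of a different merit function. We do not claim that the augmented Lagrangian decreases under (C).

3. The step from geometric decay to an iteration count, by discarding indices permanently, follows an idea used for policy iteration [15]. A count linear in $n$ for a single-exchange method, under a maximum norm hypothesis, is proved in [3]. Condition (C) says that $Q^{1/2}-Q^{-1/2}$ shrinks areas by a fixed factor. In this it resembles the Bendixson criteria that exclude periodic orbits of differential equations [12].

### 3.3 Equality Constraints

A large eigenvalue is less harmful when it comes from a rank one term $\Lambda aa^T$ with $a\ge0$. We can then even let $\Lambda$ become infinite. Let $a\ge0$ be a unit vector, $a_0\in\mathbb R$ and $\Lambda\in(0,\infty]$. Replace $KKT(A)$ by

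$$Qx+d+s+ua=0,\quad a^Tx-a_0=u/\Lambda,\quad x_A=b_A,\quad s_{\bar A}=0, \tag{5}$$

with a scalar unknown $u$. We keep the definition $w=x-b+s$ and the update of Table 1.

For $\Lambda<\infty$ this is the algorithm of Section 2 for a problem with Hessian $Q+\Lambda aa^T$. For $\Lambda=\infty$ it is the algorithm of [11, Section 3.3] for

$$\min J(x)\quad\text{subject to } a^Tx=a_0,\ x\le b .$$

When $\Lambda=\infty$ we assume $a>0$, $a_0<a^Tb$ and $A^0\ne N$. System (5) is then uniquely solvable for $A\neq N$. Its solution has $x_i<b_i$ for some $i$, so the next set differs from $N$ as well.

**Theorem 3.8** *In this setting let $\|Q-I\|\le\varepsilon$ with $0<\varepsilon<1/2$. Put*

$$\rho:=\frac{\varepsilon}{1-\varepsilon},\qquad \chi:=\frac1{\min_ia_i}\in[1,\infty],\qquad\Gamma:=\min\{\rho\sqrt\Lambda,\ \rho^2\chi/2\}.$$

*The algorithm stops with the optimal solution, for all data and starting sets admitted above, if*

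$$2\varepsilon\Gamma<(1-2\varepsilon)(1-\rho^2/2). \tag{6}$$

*For $\varepsilon\le1/4$, either of the inequalities $\varepsilon^4\Lambda\le1/36$ and $\varepsilon^6\chi^2\le1/16$ implies (6).*

**Proof.** Put $E:=I-Q$, $z^k:=x^{k+1}-x^k$ and $\delta_k:=u^{k+1}-u^k$. By (5),

$$v^k:=w^{k+1}-w^k=Ez^k-\delta_ka .$$

We measure infeasibility by $f^k:=x^k-b-\min(w^k,0)$. Its entries are $(w_i^k)_+$ for $i\notin A^k$ and $(-w_i^k)_+$ for $i\in A^k$. Let $P_k$ be the coordinate projection onto the complement of $A^{k+1}$. The update rule gives $P_kw^k=\min(w^k,0)$ and $x^{k+1}-b=P_kw^{k+1}$. Also, $w_i^{k-1}>0$ exactly when $i\in A^k$. Hence, for $k\ge1$ and componentwise,

$$z^k=P_kv^k-f^k,\qquad 0\le f^k\le|v^{k-1}|. \tag{7}$$

We first bound an increase of $u$. Suppose $\delta_k>0$, drop the index $k$, and put $m:=\|Pa\|^2$. Then $m+1/\Lambda>0$. From $a^Tz=\delta/\Lambda$ and (7) we get

$$\delta(m+1/\Lambda)=a^TPEz-a^Tf .$$

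In particular $\delta m\le a^TPEz$, so

$$\|Pv\|^2=\|PEz\|^2-2\delta\,a^TPEz+\delta^2m\le\varepsilon^2\|z\|^2 .$$

By (7), $\|z\|\le\varepsilon\|z\|+\|f\|$. Thus $\|Ez\|\le\rho\|f\|$, and

$$\delta(m+1/\Lambda)\le F(f),\qquad\text{where } F(g):=\rho\sqrt m\,\|g\|-a^Tg .$$

The function $F$ is subadditive. If $0\le g\le ta$, then $\|g\|^2\le t\,a^Tg$, and maximizing over $a^Tg$ gives

$$F(g)\le\rho^2mt/4. \tag{8}$$

Now let $g\ge0$ be arbitrary. If $\chi<\infty$, we may use (8) with $t=\chi\|g\|$. If $\Lambda<\infty$, we may use $2\sqrt m\le\sqrt\Lambda\,(m+1/\Lambda)$. Together these give

$$F(g)\le\tfrac12\Gamma\,(m+1/\Lambda)\|g\|. \tag{9}$$

By (7) we can write $f^k=g'+g''$ with $0\le g'\le|\delta_{k-1}|a$ and $0\le g''\le|Ez^{k-1}|$. Applying (8) to $g'$ and (9) to $g''$, we find

$$(\delta_k)_+\le\tfrac14\rho^2|\delta_{k-1}|+\tfrac12\varepsilon\Gamma\|z^{k-1}\|. \tag{10}$$

This inequality is trivially true for $\delta_k\le0$ as well.

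The sequence of iterates is eventually periodic. Let $U$ and $Z$ be the sums of $|\delta_k|$ and of $\|z^k\|$ over one period. The $\delta_k$ sum to zero over a period, so $U=2\sum(\delta_k)_+$. Then (10) gives

$$(1-\rho^2/2)\,U\le\varepsilon\Gamma Z .$$

On the other hand, (7) gives $\|z^k\|\le\|v^k\|+\|v^{k-1}\|$, and hence

$$(1-2\varepsilon)Z\le2U .$$

Under (6) these two inequalities force $U=Z=0$. The iterates are therefore eventually constant, and they are optimal by the argument of Lemma 2.1.

Finally let $\varepsilon\le1/4$. Then $\rho\le4\varepsilon/3\le1/3$, so the right side of (6) is at least $17/36$. Each of the two stated inequalities makes the left side at most $4/9$. ∎

The standard simplex $\{y\ge0:\ e^Ty=1\}$ corresponds to $y=-x$, $b=0$, $a=e/\sqrt n$ and $a_0=-1/\sqrt n$. Here $\chi^2=n$, and we obtain the following.

**Corollary 3.9** *For problems on the standard simplex with $\|Q-I\|\le n^{-1/6}/4$, the algorithm terminates for every linear term and every $A^0\ne N$.* ∎

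## 4 Cycling Examples

In this section we use the variable $y=b-x$. The constraint becomes $y\ge0$, and $s=Qy+g$ with $g:=-Qb-d$, which is an arbitrary vector. An inactive index becomes active exactly when $y_i<0$. An active index stays active exactly when $s_i>0$.

### 4.1 A problem with three variables

Cycles in dimension three are known [2, 5]. We need a family of them whose parameters we can control.

**Lemma 4.1** *Let $G$ be symmetric positive definite of order three, and put $S_{ij}:=G_{ij}-G_{i1}G_{1j}/G_{11}$ for $i,j\in\{2,3\}$. Suppose*

$$G_{12}>0>G_{13},\qquad -G_{12}G_{13}S_{23}>G_{11}S_{22}S_{33}. \tag{11}$$

*Then for the Hessian $G$ and a suitable $g$, the inactive sets run through the cycle $\emptyset\to\{1,2\}\to\{1,3\}\to\emptyset$. The same holds for every positive multiple of $g$.*

**Proof.** Put $p_2:=G_{12}/G_{11}>0$ and $p_3:=-G_{13}/G_{11}>0$. By (11) we have $S_{23}>0$, and we can choose $t_2,t_3$ with

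$$0<t_2<p_2,\qquad \frac{S_{33}}{p_3G_{11}}<t_3<\frac{S_{23}\,t_2}{S_{22}} .$$

Let $g:=(-1,\ t_2-p_2,\ t_3+p_3)^T$. Whenever index $1$ is inactive,

$$y_1=1/G_{11}-p_2y_2+p_3y_3,\qquad s_i=S_{i2}y_2+S_{i3}y_3+t_i\quad(i=2,3).$$

We check the three inactive sets in turn.

- For $\emptyset$ we have $s=g$, with signs $(-,-,+)$. The next inactive set is $\{1,2\}$.
- For $\{1,2\}$ we have $y_2=-t_2/S_{22}<0$, $y_1>0$ and $s_3=t_3-S_{23}t_2/S_{22}<0$. The next inactive set is $\{1,3\}$.
- For $\{1,3\}$ we have $y_3=-t_3/S_{33}<0$ and $y_1=1/G_{11}-p_3t_3/S_{33}<0$. Since $S$ is positive definite, $s_2>t_2\big(1-S_{23}^2/(S_{22}S_{33})\big)>0$. The next inactive set is $\emptyset$.

Multiplying $g$ by a positive number changes none of these signs. ∎

### 4.2 Prescribed eigenvalues

**Theorem 4.2** *Let $n\ge3$ and $\Phi(Q)>4$. Then the algorithm cycles, from a suitable starting set, on a problem (P) whose Hessian is orthogonally similar to $Q$.*

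**Proof.** Put $\eta:=\sqrt{\lambda_1\lambda_n}$, and let $c$ be the point of $[\lambda_{n-1},\lambda_2]$ closest to $\eta$. If $c<\eta$, then $c=\lambda_2$ and $1<\eta^2/c^2\le\lambda_1/\lambda_2$. If $c>\eta$, then $c=\lambda_{n-1}$ and $1<c^2/\eta^2\le\lambda_{n-1}/\lambda_n$. In these cases, and also for $c=\eta$, definition (1) gives

$$\frac{\lambda_1+\lambda_n}{\eta}-\frac c\eta-\frac\eta c\ \ge\ \Phi(Q)>4 .$$

After dividing $Q$ by $c$ we may assume $c=1$. Then $\lambda_1+\lambda_n>1+4\eta+\eta^2$. With $p:=\eta(\eta+2)$ we can therefore define $t>0$ by

$$t^2:=p(\lambda_1+\lambda_n-p)-\eta^2>p(1+2\eta)-\eta^2=2\eta(\eta+1)^2. \tag{12}$$

Let $G$ be the matrix that is represented, in the orthonormal basis $e_1,\ (e_2-e_3)/\sqrt2,\ (e_2+e_3)/\sqrt2$, by

$$\begin{pmatrix}p&t&0\\t&\lambda_1+\lambda_n-p&0\\0&0&1\end{pmatrix}.$$

The upper block has trace $\lambda_1+\lambda_n$ and determinant $\eta^2$, so $G$ has the eigenvalues $\lambda_1,\lambda_n,1$. In the standard basis,

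$$G_{11}=p,\quad G_{12}=-G_{13}=\frac t{\sqrt2},\quad S_{22}=S_{33}=\frac{\eta+1}{\eta+2},\quad S_{23}=\frac1{\eta+2}.$$

Thus (12) implies (11).

Since $1\in[\lambda_{n-1},\lambda_2]$, some unit vector in the span of the eigenvectors for $\lambda_2,\dots,\lambda_{n-1}$ has Rayleigh quotient $1$. Together with the eigenvectors for $\lambda_1$ and $\lambda_n$, it spans a subspace on which the quadratic form of $Q$ has the eigenvalues $\lambda_1,1,\lambda_n$. Hence $Q$ is orthogonally similar to a matrix with leading block $G$.

Take $g_1,g_2,g_3$ from Lemma 4.1 and start with $A^0=N$. Choose the other components of $g$ so large that the indices $4,\dots,n$ have positive multipliers at all three iterates. These indices stay active, and the cycle persists. ∎

### 4.3 Rank one terms and the simplex

The exponents $4$ and $6$ in Theorem 3.8 cannot be increased.

**Theorem 4.3**

1. *For every integer $m\ge2$, the iteration based on (5) cycles on an instance with $n=4$, $a\ge0$, $\|Q-I\|=\sqrt2/m$ and $\|Q-I\|^4\Lambda\le201$.*
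2. *For every $n\ge201\cdot2^6$, it cycles on a problem on the standard simplex with $Q$ positive definite and $\|Q-I\|\le6n^{-1/6}$.*

**Proof.** Let $m\ge2$ be an integer, $t:=5m^2$, and

$$Q:=I+\tfrac1m\,(e_2e_3^T+e_3e_2^T+e_3e_4^T+e_4e_3^T)\in\mathbb R^{4\times4}.$$

Then $\|Q-I\|=\sqrt2/m<1$. In both parts we keep index $4$ inactive and eliminate $y_4$. This will lead to a positive definite matrix of the form

$$G=\begin{pmatrix}1+p&p&-\frac{5m}2\\[2pt] p&1+p&\frac1m-\frac{5m}2\\[2pt] -\frac{5m}2&\frac1m-\frac{5m}2&G_{33}\end{pmatrix},\qquad p\ge t^2/2,\quad G_{33}<1. \tag{13}$$

For such a matrix we have $p\ge200$, $S_{22}<2$, $S_{33}<1$ and

$$S_{23}=\frac1m-\frac{5m}{2(1+p)}\ge\frac{19}{20m}.$$

Therefore

$$-\frac{G_{12}G_{13}S_{23}}{G_{11}}\ge\frac{200}{201}\cdot\frac52\cdot\frac{19}{20}>2>S_{22}S_{33},$$

so Lemma 4.1 applies. Let $g'\in\mathbb R^3$ be a small positive multiple of the vector it provides, and let $(y',s')$ be any of the three iterates of the cycle.

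*Part 1.* Let $v:=(t,t,0,1)^T$, $a:=v/\|v\|$ and $\Lambda:=\|v\|^2=50m^4+1$. Then $\|Q-I\|^4\Lambda\le201$. The Hessian is $H:=Q+vv^T$. The Schur complement of $H_{44}=2$ has the form (13), with $p=t^2/2$ and $G_{33}=1-1/(2m^2)$.

Take $g:=(g',0)-He_4$. The vectors

$$y=\big(y',\ 1-\tfrac12(ty_1'+ty_2'+y_3'/m)\big),\qquad s=(s',0)$$

satisfy $s=Hy+g$. For small $g'$ we have $y_4>0$ at all three iterates. So index $4$ stays inactive and the algorithm cycles.

*Part 2.* First impose the constraint $v^Ty=1$ in $\mathbb R^4$, where now $v:=(10m^3,10m^3,1,2m)^T$. Its solutions are $y=e_4/(2m)+Zy'$, where $Z$ has the columns

$$e_1-te_4,\qquad e_2-te_4,\qquad e_3-e_4/(2m).$$

The matrix $G=Z^TQZ$ has the form (13), with $p=t^2$ and $G_{33}=1-3/(4m^2)$.

Take $g:=(g',0)-Qe_4/(2m)$ and $s:=(s',0)$. Then $Z^T(Qy+g-s)=0$, so $s=Qy+g-uv$ for some scalar $u$. For small $g'$ we again have $y_4>0$, and the algorithm cycles.

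To pass to the standard simplex in $\mathbb R^n$, put $m:=\lfloor(n/201)^{1/6}\rfloor\ge2$. Since $\|v\|^2=200m^6+4m^2+1\le n$, we can choose four disjoint groups of indices with sizes $v_1^2,\dots,v_4^2$. Let $U$ be the $n\times4$ matrix whose $i$th column equals $1/v_i$ on group $i$ and zero elsewhere. Then $U^TU=I$ and $U^Te=v$, and $\tilde e:=e-Uv$ is the indicator vector of the unused indices. Define

$$\tilde Q:=I+U(Q-I)U^T,\qquad \tilde g:=Ug+\tau\tilde e .$$

For each iterate $(y,s,u)$ of the four-dimensional cycle,

$$e^TUy=1,\qquad \tilde QUy+\tilde g-ue=Us+(\tau-u)\tilde e .$$

For large $\tau$ the unused indices stay active. Every index in group $i$ behaves like index $i$ of the small problem. Hence the algorithm cycles. Finally, $\|\tilde Q-I\|=\sqrt2/m<1$, and $m\ge\frac23(n/201)^{1/6}$ gives $\sqrt2/m\le6n^{-1/6}$. ∎

As $n\to\infty$, the matrices $\tilde Q$ have $\nu,r\to0$ and $\mu,q,\operatorname{cond}(\tilde Q)\to1$. They therefore satisfy both (C1) and (C2) for large $n$.

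## 5 Discussion

For one-sided bounds and $n\ge3$, a spectrum guarantees termination if $\Phi<2/3$ and fails to guarantee it if $\Phi>4$. A large condition number is therefore safe when it is caused by a single eigenvalue, at either end of the spectrum, and the relative spread of the others is at most a small multiple of $\operatorname{cond}(Q)^{-1/2}$. If the outlier comes from a term $\Lambda aa^T$ with $a\ge0$, the admissible perturbation of the identity has the larger order $\Lambda^{-1/4}$. On the standard simplex it has order $n^{-1/6}$. Section 4 shows that all three orders are exact.

We do not claim that the constants are optimal, and our criterion does not decide the range $2/3\le\Phi\le4$. Theorem 4.2 concerns the worst matrix with given eigenvalues. An individual matrix with large $\Phi$ may still give convergence because of its sign pattern, as M-matrices do. Two-sided bounds and problems with several equality constraints are not covered by our results.

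## References

[1] J.G. BARRIOS, J.Y. BELLO CRUZ, O.P. FERREIRA, and S.Z. NÉMETH. A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming. *Journal of Computational and Applied Mathematics*, 301:91–100, 2016.

[2] I. BEN GHARBIA and J.Ch. GILBERT. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

[3] C. CHEN and Y. XIA. Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

[4] R. COMINETTI, W.F. MASCARENHAS, and P.J.S. SILVA. A Newton's method for the continuous quadratic knapsack problem. *Mathematical Programming Computation*, 6:151–169, 2014.

[5] F.E. CURTIS, Z. HAN, and D.P. ROBINSON. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

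[6] A. GRIEWANK, J.-U. BERNT, M. RADONS, and T. STREUBEL. Solving piecewise linear systems in abs-normal form. *Linear Algebra and its Applications*, 471:500–530, 2015.

[7] M. HINTERMÜLLER, K. ITO, and K. KUNISCH. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13:865–888, 2003.

[8] P. HUNGERLÄNDER and F. RENDL. A feasible active set method for strictly convex quadratic problems with simple bounds. *SIAM Journal on Optimization*, 25:1633–1659, 2015.

[9] K. ITO and K. KUNISCH. Convergence of the primal-dual active set strategy for diagonally dominant systems. *SIAM Journal on Control and Optimization*, 46:14–34, 2007.

[10] J.J. JÚDICE and F.M. PIRES. A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems. *Computers & Operations Research*, 21:587–596, 1994.

[11] K. KUNISCH and F. RENDL. An infeasible active set method for convex problems with simple bounds. SFB report, University of Graz, 2000. Journal version: *SIAM Journal on Optimization*, 14:35–52, 2003. Numbering refers to the report.

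[12] Y. LI and J.S. MULDOWNEY. On Bendixson's criterion. *Journal of Differential Equations*, 106:27–39, 1993.

[13] C. MICHELOT. A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *Journal of Optimization Theory and Applications*, 50:195–200, 1986.

[14] M. RADONS and S.M. RUMP. Convergence results for some piecewise linear solvers. *Optimization Letters*, 16:1663–1673, 2022.

[15] Y. YE. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36:593–603, 2011.
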